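# Performance Limits of Orthogonal Matching Pursuit for Multiple Measurement Vectors under Oblivious Perturbations of a Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit for multiple measurement vectors (OMPMMV) is known to recover the support of a jointly $k$-sparse signal when its weakest nonzero row exceeds a level of first order in $\varepsilon$ and $\varepsilon_b$, the relative perturbations of the sensing matrix and of the measurements. This paper determines how far that level can be lowered when the $m\times n$ matrix is real Gaussian with $m\ge C_0k\log n$, and the perturbations are small and arbitrary but independent of the matrix. Let $\lambda=\sqrt{(\log n)/m}$, and measure the weakest row relative to the Frobenius norm of the signal, so that every level is capped at $1/\sqrt k$. For $m\ge5k^{3/2}$, the level needed by OMPMMV has exact order $(\varepsilon+\varepsilon_b)(\varepsilon+\lambda)$. The level needed by the best decoder has exact order $\varepsilon\varepsilon_b+(\varepsilon+\varepsilon_b)\lambda+\min\{\varepsilon^2,\lambda\}$, and it equals $\sqrt2\,\varepsilon\varepsilon_b+O(\lambda)$.

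## 1. Introduction

Compressive sensing seeks a sparse vector $x$ from the measurements $y=\Phi x$. In the multiple measurement vectors (MMV) problem, $L$ vectors with a common support are measured together:
$$Y=\Phi X,\qquad \Phi\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times L},$$
where $X$ has $k$ nonzero rows. A standard greedy solver is OMPMMV, also called simultaneous OMP [4].

In the completely perturbed model [3], only
$$\tilde Y=Y+B,\qquad \tilde\Phi=\Phi+E \tag{1}$$
are available. Ding, Chen and Gu [1] proved that OMPMMV still finds the support if $\Phi$ has a restricted isometry constant of order $1/\sqrt k$ and the smallest nonzero row norm $t_0$ is large enough. Their requirement on $t_0$ and their error bound are of first order in the perturbations. The isometry condition was later made sharp [5], [6], and a nearly tight perturbed condition for $L=1$ was given in [2].

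First order cannot be improved if the perturbations may depend on $\Phi$. Take $i$ in the support and $j$ outside it. The noise $B=(\phi_j-\phi_i)X(i)$, built from two columns of $\Phi$ and the $i$th row of $X$, produces exactly the measurements of a signal with another support.

This example requires sight of the matrix. Much more is possible at the other extreme, where $\Phi$, $E$ and $B$ all have independent, centered, sub-Gaussian entries. For $L=1$, Chen and Caramanis [8, Th. 18] showed that the required $t_0$ then gains a factor $\sqrt{(\log n)/m}$. Minimax lower bounds for estimation under independent errors appear in [9]. Rudelson and Zhou [10] allow dependence within each column of $E$, but keep the columns independent. Oblivious and adaptive models with an exactly known matrix are compared in [11].

To our knowledge, the limits of support recovery have not been determined for *oblivious* perturbations, which are arbitrary, possibly biased and aligned with each other, but independent of $\Phi$. A fixed calibration offset is an example. This paper determines these limits for Gaussian $\Phi$. All first-order terms vanish as the number of measurements grows, and two second-order terms remain. The one caused by $E^{\rm T}B$ limits every decoder. The one caused by $E^{\rm T}E$ limits OMPMMV however large $m$ is, whereas other decoders can reduce it once $m$ exceeds the order $\varepsilon^{-4}\log n$, and no earlier.

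### 1.1 Notations and Assumptions

The columns of $\Phi$, $\tilde\Phi$ and $E$ are $\phi_j$, $\tilde\phi_j$ and $e_j$. The standard basis vectors of $\mathbb R^n$ are $d_j$. For a matrix $U$, the $i$th row is $U(i)$, the columns indexed by $T$ form $U_T$, and the rows indexed by $T$ form $U|_T$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|_2^{(k)}$ is the largest spectral norm of a $k$-column submatrix. Logarithms are natural.

The entries of $\Phi$ are independent $N(0,1/m)$ variables. All theorems and corollaries assume
$$n\ge100,\quad 2\le k\le n/3,\quad m\ge C_0k\log n,\quad 0\le\varepsilon,\varepsilon_b\le\tfrac1{100},\quad \varepsilon+\varepsilon_b>0, \tag{2}$$
where $C_0$ is a large absolute constant. The number $L\ge1$ is arbitrary. Put
$$\lambda=\sqrt{(\log n)/m}.$$

A deterministic triple $(X,E,B)$ is *admissible* if $X$ has exactly $k$ nonzero rows and
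$$\|E\|_2^{(k)}\le\varepsilon,\qquad \|B\|_F\le\varepsilon_b\|X\|_F .$$
With high probability, these bounds agree within a factor $1.01$ with the relative bounds of the same names in [1]. Let $S={\rm supp}(X)$ and $t_0=\min_{i\in S}\|X(i)\|_2$. The triple is *$\tau$-admissible* if also $t_0\ge\tau\|X\|_F$, which is possible only for $\tau\le1/\sqrt k$.

Probabilities refer to $\Phi$, with the triple fixed in advance. Random triples independent of $\Phi$ are covered by conditioning. A *decoder* is any rule, possibly randomized, that maps $(\tilde Y,\tilde\Phi)$ to an index set. It may know $k,\varepsilon,\varepsilon_b$ and $\tau$, and it *fails* if its output differs from $S$.

## 2. Background

### 2.1 Orthogonal Matching Pursuit for MMV (OMPMMV)

Let $\tilde P_\Lambda$ be the orthogonal projection onto the column space of $\tilde\Phi_\Lambda$, and let $\tilde P_\Lambda^\perp=I-\tilde P_\Lambda$. OMPMMV starts from $\Lambda^0=\emptyset$ and $R^0=\tilde Y$, and performs the following steps for $l=1,\dots,k$.

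| Step | Operation |
|---|---|
| match | $H^l=\tilde\Phi^{\rm T}R^{l-1}$ |
| identify | $\Lambda^l=\Lambda^{l-1}\cup\{\arg\max_j\lVert H^l(j)\rVert_2\}$ |
| update | $R^l=\tilde P^\perp_{\Lambda^l}\tilde Y$ |

Ties go to the smallest index. The outputs are $\Lambda^k$ and the least squares estimate $\tilde X$ supported on it. Note that $H^l(j)=0$ for $j\in\Lambda^{l-1}$.

### 2.2 The Restricted Isometry Property (RIP)

The isometry constant $\delta_s(A)$ is the least $\delta\ge0$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for every $z$ with at most $s$ nonzero entries. Only a bound independent of $k$ is needed here. Throughout, $\Omega$ denotes the event $\delta_{3k}(\Phi)\le1/100$.

## 3. Contributions

**Theorem 1.** Let $(X,E,B)$ be admissible, and define
$$\eta=\varepsilon\big(\varepsilon\|X\|_2+\|B\|_2\big)+\lambda\big(\varepsilon\|X\|_F+\|B\|_F\big).$$
Suppose that $t_0\ge20\eta$ and $m\ge100\varepsilon^2k^2$. Then, with probability at least $1-n^{-2}$, OMPMMV recovers $S$ in $k$ iterations and
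$$\frac{\|\tilde X-X\|_F}{\|X\|_F}\le1.2\,(\varepsilon+\varepsilon_b)\Big(\varepsilon+\sqrt{k/m}+3\lambda\Big). \tag{3}$$

The first term of $\eta$ does not decrease with $m$. The next theorem shows that OMPMMV needs it.

**Theorem 2.** Suppose that $\varepsilon\ge30\lambda$.

(a) Let $X$ be any signal with $k$ nonzero rows, and let $0\le\beta\le\varepsilon_b\|X\|_2$. Suppose that every row of $X$ has norm at most $\varepsilon(\varepsilon\|X\|_2+\beta)/8$. Then there are fixed $E$ and $B$ of rank at most one, with $\|E\|_2=\varepsilon$ and $\|B\|_2=\beta$, for which OMPMMV fails with probability at least $1-n^{-2}$.

(b) For $\tau=\min\{1/\sqrt k,\ \varepsilon^2/16\}$, there is a $\tau$-admissible triple with $B=0$ on which OMPMMV fails with probability at least $1-n^{-2}$.

The remaining two theorems concern arbitrary decoders.

**Theorem 3.** Define
$$\rho=\varepsilon\varepsilon_b+(\varepsilon+\varepsilon_b)\lambda+\min\{\varepsilon^2,\lambda\}.$$

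(a) If $\tau\ge300\rho$, there is a polynomial-time decoder that fails with probability at most $n^{-2}$ on each $\tau$-admissible triple.

(b) If $0<\tau\le\min\{1/\sqrt k,\ \rho/32\}$, every decoder fails with probability at least $0.49$ on some $\tau$-admissible triple.

**Theorem 4.** (a) If $\tau\ge\sqrt2\,\varepsilon\varepsilon_b+29\lambda$, then for each $\tau$-admissible triple, with probability at least $1-n^{-2}$, the $k$ rows of $\tilde\Phi^{\rm T}\tilde Y$ with the largest norms are those in $S$.

(b) Let $X$ be any signal with $k$ nonzero rows and
$$t_0\le\sqrt2\,\varepsilon\varepsilon_b(1+3\lambda)^{-2}\|X\|_F .$$
Obtain $X'$ by moving a weakest nonzero row of $X$ to a position outside $S$. Then every decoder fails with probability at least $0.49$ on some admissible triple whose signal is $X$ or $X'$.

*Remark 1.* The bound in [1, Th. 1] contains the factor $\varepsilon_0+\varepsilon_b+\varepsilon_0\varepsilon_b$, where $\varepsilon_0$ bounds $\|E\|_2/\|\Phi\|_2$. The product, which comes from $E^{\rm T}B$, is the least important term there. Theorem 4 shows that under oblivious perturbations this interaction is the only obstruction that survives as $\lambda\to0$, and it gives the exact constant $\sqrt2$.

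*Remark 2.* The terms $(\varepsilon+\varepsilon_b)\lambda$ already occur for independent errors [8], [9]. A second-order bias appears as an upper bound for low-dimensional estimation with a misspecified error covariance in [8, Remark 10]. The rule in Theorem 4(a) is the usual thresholding decoder [12]; see also [8, Cor. 11].

The authors of [8] expected their OMP guarantee to extend to correlated columns. Case 4 in the proof of Theorem 3 uses an $E$ with independent, identically distributed Gaussian rows. It shows that for $\lambda\ll\varepsilon\ll1$, a ratio $t_0/\|X\|_F$ of order $\varepsilon\lambda$ is not enough for any decoder that is not told the covariance of these rows.

Two corollaries describe the resulting limits of OMPMMV.

**Corollary 1.** Let $\rho_0=(\varepsilon+\varepsilon_b)(\varepsilon+\lambda)$. If $m\ge5k^{3/2}$ and $\tau\ge20\rho_0$, then OMPMMV fails with probability at most $n^{-2}$ on each $\tau$-admissible triple. If $0<\tau\le\min\{1/\sqrt k,\ \rho_0/1000\}$, then it fails with probability at least $0.49$ on some $\tau$-admissible triple.

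For the first claim, note that $\eta\le\rho_0\|X\|_F$. Moreover, $20\varepsilon^2\le\tau\le1/\sqrt k$ gives $100\varepsilon^2k^2\le5k^{3/2}$, so Theorem 1 applies.

For the second, note that $\rho_0\le\rho+\varepsilon^2$. If $\varepsilon^2\le30\rho$, then $\tau\le\rho/32$ and Theorem 3(b) applies. Otherwise $\varepsilon>30\lambda$, because $\rho\ge\varepsilon\lambda$, and $\tau\le\varepsilon^2/16$. Then Theorem 2(b) applies.

*Remark 3.* The levels $\rho_0$ and $\rho$ have the same order precisely when $\varepsilon^2=O(\lambda+\varepsilon\varepsilon_b)$. Suppose that only the sensing matrix is perturbed and $m\ge5k^{3/2}$. The required ratio $t_0/\|X\|_F$ then has the following order, capped at $1/\sqrt k$.

| Range | OMPMMV | Best decoder |
|---|---|---|
| $\varepsilon\le\lambda$ | $\varepsilon\lambda$ | $\varepsilon\lambda$ |
| $\lambda\le\varepsilon\le\sqrt\lambda$ | $\varepsilon^2$ | $\varepsilon^2$ |
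| $\varepsilon\ge\sqrt\lambda$ | $\varepsilon^2$ | $\lambda$ |

**Corollary 2.** Let $B=0$, let the $k$ nonzero rows of $X$ have equal norms, and let $r=\|X\|_F^2/\|X\|_2^2$ be the stable rank of $X$. If $\varepsilon\le\frac15(r/k)^{1/4}$ and $m\ge100\varepsilon^2k^2$, then for each fixed $E$ with $\|E\|_2^{(k)}\le\varepsilon$, OMPMMV succeeds with probability at least $1-n^{-2}$. If $\varepsilon\ge3(r/k)^{1/4}$, then some such $E$ makes it fail with probability at least $1-n^{-2}$.

Here $t_0=\sqrt{r/k}\,\|X\|_2$, and $C_0$ will be chosen so that $\lambda\sqrt k\le1/100$. In the first case $\eta/t_0=\varepsilon^2\sqrt{k/r}+\varepsilon\lambda\sqrt k\le1/20$, so Theorem 1 applies. In the second case $\varepsilon\ge30\lambda$ and $t_0\le\varepsilon^2\|X\|_2/9$, so Theorem 2(a) applies with $\beta=0$.

Since $r$ can be as large as $\min\{k,L\}$, Corollary 2 measures the benefit of several measurement vectors for these signals. The tolerable matrix perturbation grows as the fourth root of the stable rank.

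## 4. Proofs

### 4.1 Some Lemmas

Lemmas 1–3 will also be applied to half of the measurements. They are therefore proved under the weaker assumptions $m\ge(C_0/3)k\log n$ and $\|E\|_2^{(k)}\le\varepsilon\le1/50$, with no restriction on $B$. The constant $C_0$ is chosen so that, in this range, $\lambda\sqrt k\le1/100$ and Lemma 1(c) holds.

**Lemma 1.** Each of the following statements fails with probability at most $n^{-4}$.

(a) Let $G\in\mathbb R^{p\times d}$ have independent $N(0,1/m)$ entries, and let $M$ be a matrix with $p$ rows that is independent of $G$. Then
$$\|G^{\rm T}M\|_F\le\big(\sqrt{d/m}+3\lambda\big)\|M\|_F .$$
For $d=1$, the right side is at most $4\lambda\|M\|_F$.

(b) For a given $j$, $\big|\|\phi_j\|_2^2-1\big|\le9\lambda$.

(c) The event $\Omega$ occurs.

*Proof.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Ks$ with probability at most $e^{-s^2/2}$ [17, Prop. 5.34]. Given $M$, the map $G\mapsto\|G^{\rm T}M\|_F$ is $\|M\|_F$-Lipschitz, and its mean is at most $\sqrt{d/m}\,\|M\|_F$. Taking $s=3\sqrt{\log n}$ gives (a).

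For $d\le m$, the singular values of $d$ given columns of $\Phi$ lie within $(\sqrt d+s)/\sqrt m$ of $1$, except with probability $2e^{-s^2/2}$ [17, Cor. 5.35]. For (b), take $d=1$ and $s=3\sqrt{\log n}$, and use $8\lambda+16\lambda^2\le9\lambda$. For (c), take $d=3k$ and $s=\sqrt{11k\log n}$, and sum over at most $n^{3k}$ column sets. ∎

**Lemma 2.** On $\Omega$, one has $\delta_{3k}(\tilde\Phi)\le0.1$. Moreover, for disjoint sets $\Lambda,T$ with $|\Lambda\cup T|\le3k$ and every $u\in\mathbb R^m$,
$$0.9I\preceq\tilde\Phi_T^{\rm T}\tilde P_\Lambda^\perp\tilde\Phi_T\preceq1.1I,\qquad \|\tilde P_Tu\|_2\le1.06\|\tilde\Phi_T^{\rm T}u\|_2 .$$

*Proof.* Splitting $3k$ columns into three groups gives $\|E\|_2^{(3k)}\le\sqrt3/50$. The singular values of any $3k$ columns of $\tilde\Phi$ therefore lie in $[0.96,1.04]$. This proves the first and last claims. The middle one follows from
$$\|\tilde P_\Lambda^\perp\tilde\Phi_Tz\|_2^2=\min_w\|\tilde\Phi_Tz-\tilde\Phi_\Lambda w\|_2^2 .\qquad∎$$

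**Lemma 3.** Let $X^0$ be a fixed matrix with at most $k$ nonzero rows. Put $\Delta=X-X^0$, $N^0=B-EX^0$ and
$$Z=X^0+\tilde\Phi^{\rm T}(\tilde Y-\tilde\Phi X^0).$$
Suppose that
$$t_0>\sqrt2\,\varepsilon\|N^0\|_F+28\lambda\|\Delta\|_F+8\lambda\|N^0\|_F . \tag{4}$$
Then, with probability at least $1-n^{-2}/2$, the $k$ largest rows of $Z$ are those in $S$.

*Proof.* Let $\Delta^{(j)}$ be $\Delta$ with row $j$ set to zero. Since $\tilde Y-\tilde\Phi X^0=\Phi\Delta+N^0$,
$$Z(j)-X(j)-e_j^{\rm T}N^0=(\|\phi_j\|_2^2-1)\Delta(j)+\phi_j^{\rm T}\Phi\Delta^{(j)}+e_j^{\rm T}\Phi\Delta+\phi_j^{\rm T}N^0 .$$
The matrix $\Phi\Delta^{(j)}$ is independent of $\phi_j$, and on $\Omega$ its Frobenius norm is at most $1.01\|\Delta\|_F$. The vector $\Phi^{\rm T}e_j$ has independent $N(0,\|e_j\|_2^2/m)$ entries. By Lemma 1, the four terms have norms at most
$$9\lambda\|\Delta\|_F,\qquad4.04\lambda\|\Delta\|_F,\qquad4\varepsilon\lambda\|\Delta\|_F,\qquad4\lambda\|N^0\|_F .$$
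These bounds hold for all $j$, except with probability $(4n+1)n^{-4}\le n^{-2}/2$. Their sum is at most $14\lambda\|\Delta\|_F+4\lambda\|N^0\|_F$.

Let $i\in S$ and $j\notin S$. Because $k\ge2$,
$$\|e_i^{\rm T}N^0\|_2+\|e_j^{\rm T}N^0\|_2\le\sqrt2\,\|E_{\{i,j\}}^{\rm T}N^0\|_F\le\sqrt2\,\varepsilon\|N^0\|_F .$$
Hence (4) gives $\|Z(i)\|_2>\|Z(j)\|_2$. ∎

**Lemma 4.** (a) Let a random triple, independent of $\Phi$, belong to a given class except with probability $n^{-4}$. A decoder that fails on it with probability at least $1/2$ fails with probability at least $0.49$ on some fixed triple of the class.

(b) Let $j$ be uniform on a set $J$ with $|J|\ge2n/3$, and let the data have law $P_j$ given $j$. Suppose that some law $Q$ satisfies ${\rm KL}(P_j\|Q)\le\frac1{16}\log n$ for all $j$. Then every estimator of $j$ is wrong with probability at least $3/4$.

*Proof.* Part (a) follows by conditioning on the triple. In (b), the mutual information between $j$ and the data is at most $\max_j{\rm KL}(P_j\|Q)$. By Fano's inequality [18], the error probability is at least
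$$1-\frac{\frac1{16}\log n+\log2}{\log(2n/3)},$$
which exceeds $3/4$ for $n\ge100$. ∎

### 4.2 Proof of Theorem 1

*Proof.* Put $N=B-EX$. This matrix is deterministic, and
$$\tilde Y=\tilde\Phi X+N,\qquad \lambda\|N\|_F+\varepsilon\|N\|_2\le\eta .$$

Following Tropp and Gilbert [7], consider the *restricted run*, whose identify step maximizes only over $S\setminus\Lambda^{l-1}$. Its residuals $R^0,\dots,R^{k-1}$ depend only on $\Phi_S$. Apply Lemma 1 at most $n^2$ times. Except with probability $n^{-2}$, the event $\Omega$ occurs and, for all $i\in S$, $j\notin S$ and $l<k$,
$$\|\phi_i^{\rm T}\tilde P^\perp_{S\setminus\{i\}}N\|_2\le4\lambda\|N\|_F,\qquad \|\phi_j^{\rm T}R^l\|_2\le4\lambda\|R^l\|_F, \tag{5}$$
$$\|\Phi_S^{\rm T}e_j\|_2\le\big(\sqrt{k/m}+3\lambda\big)\varepsilon,\qquad\|\Phi_S^{\rm T}N\|_F\le\big(\sqrt{k/m}+3\lambda\big)\|N\|_F. \tag{6}$$
Assume these events from now on.

*Least squares on the true support.* Let $\hat X$ be supported on $S$, with
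$$\hat X|_S=\tilde\Phi_S^\dagger\tilde Y=X|_S+\tilde\Phi_S^\dagger N .$$
The row of $\tilde\Phi_S^\dagger$ belonging to $i$ is $w_i^{\rm T}/\|w_i\|_2^2$, where $w_i=\tilde P^\perp_{S\setminus\{i\}}(\phi_i+e_i)$. Lemma 2 and (5) give
$$\|\hat X(i)-X(i)\|_2\le\frac{4\lambda\|N\|_F+\varepsilon\|N\|_2}{0.9}\le5\eta .$$
Thus $\|\hat X(i)\|_2\ge\frac34t_0\ge15\eta$ for every $i\in S$.

*Correct indices.* Fix an iteration of the restricted run, with current set $\Lambda\subsetneq S$ and residual $R$. Put $T=S\setminus\Lambda$ and $\mu=\|\hat X|_T\|_F/\sqrt{|T|}$. Then $\mu>0$ and $\mu\ge15\eta$. Write
$$R=U+V,\qquad U=\tilde P_\Lambda^\perp\tilde P_S\tilde Y=\tilde P_\Lambda^\perp\tilde\Phi_T\hat X|_T,\qquad V=\tilde P_S^\perp N .$$
Since $\tilde\Phi_T^{\rm T}V=0$, Lemma 2 yields
$$\max_{i\in T}\|\tilde\phi_i^{\rm T}R\|_2\ge\frac{\|\tilde\Phi_T^{\rm T}U\|_F}{\sqrt{|T|}}\ge0.9\mu. \tag{7}$$

*Wrong indices.* The two expressions for $U$ give
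$$\|U\|_F\le1.05\sqrt k\,\mu,\qquad\|U\|_2\le\|\tilde Y\|_2\le1.01\|X\|_2+\|B\|_2. \tag{8}$$
Let $j\notin S$. By (5),
$$\|\phi_j^{\rm T}R\|_2+\|e_j^{\rm T}V\|_2\le4\lambda(\|U\|_F+\|N\|_F)+\varepsilon\|N\|_2\le4.2\lambda\sqrt k\,\mu+4\eta .$$
The columns of $U$ lie in the column space of $\tilde\Phi_S$, so $\|e_j^{\rm T}U\|_2\le\|\tilde P_Se_j\|_2\|U\|_2$. By Lemma 2, (6) and $\|E_S^{\rm T}e_j\|_2\le\varepsilon^2$,
$$\|\tilde P_Se_j\|_2\le1.06\,\varepsilon\big(\sqrt{k/m}+3\lambda\big)+1.06\,\varepsilon^2 .$$
Multiply the first term by the first bound in (8), and the second term by the second bound. This gives
$$\|e_j^{\rm T}U\|_2\le1.2\,\varepsilon\big(k/\sqrt m+3\lambda\sqrt k\big)\mu+1.1\eta .$$
Adding the estimates,
$$\|\tilde\phi_j^{\rm T}R\|_2\le\big(5\lambda\sqrt k+2\varepsilon k/\sqrt m\big)\mu+6\eta\le(0.05+0.2+0.4)\mu<0.9\mu. \tag{9}$$

By (7), (9) and induction, the actual run coincides with the restricted run. Hence $\Lambda^k=S$ and $\tilde X=\hat X$. Finally,
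$$(\hat X-X)|_S=(\tilde\Phi_S^{\rm T}\tilde\Phi_S)^{-1}(\Phi_S^{\rm T}N+E_S^{\rm T}N).$$
Lemma 2, (6) and $\|N\|_F\le(\varepsilon+\varepsilon_b)\|X\|_F$ now give (3). ∎

### 4.3 Proof of Theorem 2

*Proof.* For the moment, let $X$ be any signal with $k$ nonzero rows, and let $0\le\beta\le\varepsilon_b\|X\|_2$. Let $p$ and $q$ be leading left and right unit singular vectors of $X$. Then $p$ is supported on $S$ and $|p_i|\le\|X(i)\|_2/\|X\|_2$.

Fix $j\notin S$ and a unit vector $u\in\mathbb R^m$. With $\sigma=\varepsilon/\sqrt2$, define
$$E=\sigma u(p+d_j)^{\rm T},\qquad B=-\beta uq^{\rm T}.$$
Then $\|E\|_2=\varepsilon$, and
$$\tilde Y=\tilde\Phi X-a\,uq^{\rm T},\qquad a=\sigma\|X\|_2+\beta .$$

For $i\in S$, put $v_i=\tilde P^\perp_{S\setminus\{i\}}u$ and $w_i=\tilde P^\perp_{S\setminus\{i\}}\tilde\phi_i$. The vector $v_i$ is independent of $\phi_i$ and $\phi_j$. By Lemma 1, except with probability $n^{-2}$, the event $\Omega$ occurs, $\|\Phi_S^{\rm T}u\|_2\le0.04$, and
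$$|\phi_i^{\rm T}v_i|\le4\lambda,\qquad|\phi_j^{\rm T}v_i|\le4\lambda\qquad\text{for all }i\in S .$$
Assume these events. Lemma 2 gives $\|\tilde P_Su\|_2\le1.06(0.04+\sigma)<0.1$, so $\|v_i\|_2^2\ge0.99$.

Suppose that OMPMMV succeeds and selects $i$ last. The residual entering the last iteration is $w_iX(i)-a\,v_iq^{\rm T}$. Therefore
$$H^k(j)=(\tilde\phi_j^{\rm T}w_i)X(i)-a\big(\phi_j^{\rm T}v_i+\sigma\|v_i\|_2^2\big)q^{\rm T},$$
$$H^k(i)=\|w_i\|_2^2X(i)-a\big(\phi_i^{\rm T}v_i+\sigma p_i\|v_i\|_2^2\big)q^{\rm T}.$$
Here $|\tilde\phi_j^{\rm T}w_i|\le1.1$, $\|w_i\|_2^2\le1.1$ and $a\sigma|p_i|\le0.1\|X(i)\|_2$. Using $\lambda\le\varepsilon/30$ and $a\ge(\varepsilon\|X\|_2+\beta)/\sqrt2$, one gets
$$\begin{aligned}0\ge\|H^k(j)\|_2-\|H^k(i)\|_2&\ge a(0.99\sigma-8\lambda)-2.3\|X(i)\|_2\\&\ge0.3\,\varepsilon(\varepsilon\|X\|_2+\beta)-2.3\|X(i)\|_2 .\end{aligned}$$
The last index of a successful run must therefore satisfy
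$$\|X(i)\|_2>\varepsilon(\varepsilon\|X\|_2+\beta)/8. \tag{10}$$
This proves (a).

For (b), take $\beta=0$ and $X=[x,0,\dots,0]$, where $x$ is a unit vector supported on $S=\{1,\dots,k\}$. If $1/\sqrt k\le\varepsilon^2/8$, let all its nonzero entries equal $1/\sqrt k$ and apply (a).

Otherwise put $x_2=\dots=x_k=\varepsilon^2/16<1/(2\sqrt k)$ and $x_1>0$, so that $x_1\ge\sqrt3/2$. On $\Omega$,
$$\|\tilde\Phi_S^{\rm T}\Phi x-x|_S\|_2\le0.01+1.01\varepsilon\le0.03 .$$
A successful run must then select index $1$ first. Its last index has row norm $\varepsilon^2/16$, which contradicts (10). ∎

### 4.4 Proof of Theorem 3

*Proof of (a).* Normalize $\|X\|_F=1$. If $\varepsilon^2>\lambda$, then $\rho\ge\varepsilon\varepsilon_b+\lambda$, and Lemma 3 applies with $X^0=0$.

Now let $\varepsilon^2\le\lambda$ and put $s=\varepsilon+\varepsilon_b$, so that $\rho=s(\varepsilon+\lambda)$. The decoder computes a rough estimate from one half of the data and corrects it with the other half, as in debiasing by sample splitting [14].

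Take two disjoint blocks of $m'=\lfloor m/2\rfloor$ rows of $(\tilde Y,\tilde\Phi)$, and multiply them by $\sqrt{m/m'}\le1.5$. They are independent instances of (1) with $m'$ measurements. Their parameters are at most $1.5\varepsilon$, $1.5\varepsilon_b$ and $1.5\lambda$.

On the first block, run iterative hard thresholding [13] from $X_{[0]}=0$. That is, $X_{[t+1]}$ keeps the $k$ largest rows of
$$Z_{[t]}=X_{[t]}+\tilde\Phi^{\rm T}(\tilde Y-\tilde\Phi X_{[t]})=X+(I-\tilde\Phi^{\rm T}\tilde\Phi)(X_{[t]}-X)+\tilde\Phi^{\rm T}N .$$
All matrices here refer to the first block, and $N=B-EX$ satisfies $\|N\|_F\le1.5s$.

Let $\Gamma=S\cup{\rm supp}(X_{[t+1]})$. Since $X_{[t+1]}$ is at least as close to $Z_{[t]}$ as $X$ is, Lemma 2 gives, on the event $\Omega$ of this block,
$$\|X_{[t+1]}-X\|_F\le2\|(Z_{[t]}-X)|_\Gamma\|_F\le0.2\|X_{[t]}-X\|_F+2.1\|N\|_F .$$
After $\lceil\log_5(1/s)\rceil$ iterations, the resulting matrix $X^0$ satisfies $\|X-X^0\|_F\le6s$. In particular, $\|X^0\|_F\le1.12$.

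Condition on the first block and apply Lemma 3 to the second. There $\|\Delta\|_F\le6s$ and $\|N^0\|_F\le1.5(\varepsilon_b+1.12\varepsilon)\le2s$. The right side of (4) is at most $(4.3\varepsilon+276\lambda)s<300\rho$. The total failure probability is at most $n^{-4}+n^{-2}/2\le n^{-2}$. ∎

*Proof of (b).* It suffices to treat $L=1$, since $X$ and $B$ can be padded with zero columns. Let $J=\{k,\dots,n\}$, and define
$$v=\sqrt{\frac{1-\tau^2}{k-1}}\,(d_1+\dots+d_{k-1}),\qquad x^j=v+\tau d_j\quad(j\in J).$$
Because $\tau^2\le1/k$, each $x^j$ is a unit vector whose smallest nonzero entry is $\tau$, and $\|v\|_2^2\ge1/2$.

Let $\xi\sim N(0,I_m/m)$ and let $W$ be a copy of $\Phi$, with $\xi,W,\Phi$ independent. By Lemma 1, each of the events $\|\xi\|_2\le2$ and $\delta_{3k}(W)\le1/100$ fails with probability at most $n^{-4}$.

Since $\tau\le\rho/32$, at least one of the following four cases occurs. In Cases 2–4 the signal is $x^j$, with $j$ uniform on $J$. Given $j$, the rows $(z^{\rm T},y)$ of $\sqrt m\,[\tilde\Phi,\tilde Y]$ will be independent and identically distributed Gaussian vectors. By Lemma 4, it is enough to check admissibility on one of the two events above and to find $Q$ with ${\rm KL}(P_j\|Q)\le\frac1{16}\log n$.

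*Case 1: $\tau\le\varepsilon\varepsilon_b/8$.* Apply Theorem 4(b), which is proved independently below, to $x^k$.

*Case 2: $\tau\le\varepsilon_b\lambda/8$.* Take $E=0$ and $B=\varepsilon_b\xi/2$, which is admissible when $\|\xi\|_2\le2$. Then
$$z\sim N(0,I),\qquad y\mid z\sim N(z^{\rm T}x^j,\ \varepsilon_b^2/4).$$
Define $Q$ by replacing $x^j$ with $v$. This gives ${\rm KL}(P_j\|Q)=2m\tau^2/\varepsilon_b^2\le\frac1{32}\log n$.

*Case 3: $\tau\le\varepsilon\lambda/8$.* Take $\sigma=\varepsilon/2$, $E=\sigma W$ and $B=0$, which is admissible when $\delta_{3k}(W)\le1/100$. Then
$$z\sim N\big(0,(1+\sigma^2)I\big),\qquad y\mid z\sim N\Big(\frac{z^{\rm T}x^j}{1+\sigma^2},\ \frac{\sigma^2}{1+\sigma^2}\Big).$$
Define $Q$ by replacing $x^j$ with $v$ in the conditional mean. This gives ${\rm KL}(P_j\|Q)=m\tau^2/(2\sigma^2)\le\frac1{32}\log n$.

*Case 4: $\tau\le\min\{\varepsilon^2,\lambda\}/8$.* Here the covariance of $E$ is chosen so that the law of the measurements, given $\tilde\Phi$, does not depend on $j$. A related device, hiding a coefficient in an unknown design covariance, is used in [16]. Put
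$$\sigma=\frac\varepsilon2,\qquad\theta=\frac v{1+\sigma^2},\qquad\Sigma_j=\sigma^2I+\frac{\tau}{\|\theta\|_2^2}\big(d_j\theta^{\rm T}+\theta d_j^{\rm T}\big).$$
Since $\theta\perp d_j$, the nonzero eigenvalues of $\Sigma_j-\sigma^2I$ are $\pm\gamma$, where
$$\gamma=\tau/\|\theta\|_2\le2\tau\le\sigma^2 .$$
Hence $0\preceq\Sigma_j\preceq2\sigma^2I$. Take $E=W\Sigma_j^{1/2}$ and $B=0$.

The matrix $\Sigma_j^{1/2}$ agrees with $\sigma I$ outside the principal block indexed by ${\rm supp}(x^j)$. It therefore maps $k$-sparse vectors to $2k$-sparse vectors. When $\delta_{3k}(W)\le1/100$, it follows that $\|E\|_2^{(k)}\le1.01\sqrt2\,\sigma\le\varepsilon$.

Now ${\rm Cov}(z)=I+\Sigma_j$, ${\rm Cov}(z,y)=x^j$ and ${\rm Var}(y)=1$. By construction, $(I+\Sigma_j)\theta=x^j$ and $\theta^{\rm T}x^j=\theta^{\rm T}v$. Consequently, for every $j$,
$$y\mid z\sim N\big(\theta^{\rm T}z,\ 1-\theta^{\rm T}v\big).$$
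Let $Q$ have this conditional law, with $z\sim N(0,(1+\sigma^2)I)$. Only the law of $z$ contributes to the divergence, so
$${\rm KL}(P_j\|Q)=-\frac m2\log\Big(1-\frac{\gamma^2}{(1+\sigma^2)^2}\Big)\le m\gamma^2\le4m\tau^2\le\frac{\log n}{16}.\qquad∎$$

### 4.5 Proof of Theorem 4

*Proof.* For (a), apply Lemma 3 with $X^0=0$. The right side of (4) is at most $(\sqrt2\,\varepsilon\varepsilon_b+28.08\lambda)\|X\|_F$, which is less than $t_0$.

Part (b) is a quantitative form of the classical non-identifiability of Gaussian errors-in-variables models [15]. Suppose that row $i$ is moved to position $j$. Put $w=(d_i-d_j)/\sqrt2$ and $q^{\rm T}=X(i)/t_0$. Then
$$X-X'=\sqrt2\,t_0\,wq^{\rm T},\qquad X^{\rm T}X=X'^{\rm T}X' .$$
Define
$$\sigma=\frac{\varepsilon}{1+3\lambda},\qquad\sigma_b=\frac{t_0}{\sqrt2\,\sigma}\le\frac{\varepsilon_b\|X\|_F}{1+3\lambda}.$$
Let $\xi\sim N(0,I_m/m)$ be independent of $\Phi$. Choose with equal probabilities between the triples
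$$\big(X,\ -\sigma\xi w^{\rm T},\ \sigma_b\xi q^{\rm T}\big)\qquad\text{and}\qquad\big(X',\ \sigma\xi w^{\rm T},\ \sigma_b\xi q^{\rm T}\big).$$
Both are admissible when $\|\xi\|_2\le1+3\lambda$. By Lemma 1(a) with $G=\xi^{\rm T}$ and $M=1$, this fails with probability at most $n^{-4}$.

Under either choice, the rows of $\sqrt m\,[\tilde\Phi,\tilde Y]$ are independent centered Gaussian vectors. Since $\sigma\sigma_bwq^{\rm T}=(X-X')/2$, their covariance in both cases is
$$\begin{pmatrix}I+\sigma^2ww^{\rm T}&(X+X')/2\\(X+X')^{\rm T}/2&X^{\rm T}X+\sigma_b^2qq^{\rm T}\end{pmatrix}.$$
The data thus have the same law while the supports differ, so every decoder fails with probability at least $1/2$. Lemma 4(a) completes the proof. ∎

## 5. Conclusion

This paper has studied joint support recovery with a real Gaussian sensing matrix and small perturbations that are independent of it. Under (2), and for $m\ge5k^{3/2}$, the first-order requirement of [1] on $t_0/\|X\|_F$ can be lowered for OMPMMV to the order $(\varepsilon+\varepsilon_b)(\varepsilon+\lambda)$, and no further below the cap $1/\sqrt k$. A change of decoder replaces $\varepsilon^2$ by $\min\{\varepsilon^2,\lambda\}$ and yields no other gain in order. As $\lambda\to0$, the limit for the best decoder is exactly $\sqrt2\,\varepsilon\varepsilon_b$, subject to the same cap.

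The extra conditions on $m$ beyond (2) are used only in the sufficient conditions for OMPMMV. Whether they can be removed is left open.
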